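# Topology Identification of Fully Measured Networks with Unknown Node Dynamics: Cut Conditions and Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when input/output data determine the topology of a network of statically coupled linear systems if the node dynamics, including their orders, are unknown. We assume that all node outputs are measured and that the nodes are left invertible. The couplings are sought up to self-loops and a change of input coordinates at each node. First, we show that a rank condition on the cuts of the network is necessary. For any fixed weights it is also sufficient, provided that the nodes are generic and have at least as many states as inputs and outputs together. For generic single-input single-output (SISO) nodes we give necessary and sufficient conditions for every choice of orders and relative degrees. In particular, two inputs suffice for generic SISO nodes of order at least two on any generically weighted 2-connected graph, whereas identical SISO nodes must all be excited. Secondly, we reconstruct every identifiable topology by linear algebra, from a number of generic frequency response samples that does not depend on the node orders.

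## 1 Introduction

When the wiring of a dynamical network is unknown, good models of its components are often missing too. It is therefore useful to know whether such models are needed to find the wiring.

Van Waarde, Tesi and Camlibel (2021) characterize topological identifiability of fully measured, statically coupled heterogeneous networks. They assume known node dynamics, and remark in a footnote that one would otherwise face a full system identification problem. Zhou (2020) and Zhou and Yin (2021) give rank tests for wider classes of subsystems, again with given models. Gill and Li (2026) describe the networks of first-order nodes that produce the same measurements.

Other work allows unknown dynamics. If the links are arbitrary transfer functions and the graph is unknown, one needs essentially a separate excitation at every node (Gonçalves and Warnick, 2008; Weerts et al., 2018). Fewer experiments can suffice if a bound on the in-degrees is known (Hayden et al., 2014). Kivits and Van den Hof (2023) use a single excitation for polynomial models with symmetric couplings, under coprimeness and diagonality conditions. For a known graph, Hendrickx et al. (2019) relate identifiability of the links to vertex-disjoint paths.

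In this paper we keep the static coupling and full measurement of van Waarde et al. (2021), but drop all knowledge of the node dynamics. We assume neither symmetry, nor sparsity, nor a known bound on the orders. For networks of left invertible nodes, our two contributions are the following.

1. We characterize identifiability, up to self-loops and input coordinates at the nodes. For SISO nodes the main condition is that *every set of two or more nodes receives two linearly independent combinations of outside signals*. This is always necessary. For any fixed weights it is sufficient for generic nodes of order at least two. We find the exact additional condition when first-order nodes are present, and we give a multivariable version. Heterogeneity is essential: in a homogeneous SISO network every node must be excited.
2. We reconstruct any identifiable topology from samples of the frequency response. For $N$ SISO nodes, $N$ generic frequencies suffice. These samples do not determine the node dynamics, so the topology can be found with strictly less information than full system identification requires.

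Some of the ideas have older sources. Lemma 3 is a min-cut statement about generic ranks, of the kind known from Anderson and Clements (1981) and Avestimehr et al. (2011). Nulling an output with two inputs is a classical device of circuit analysis (Middlebrook, 1989). Coupling rows are computed as annihilators of response vectors in modular response analysis (Kholodenko et al., 2002), where each module is perturbed separately.

Section 2 formulates the problem. Section 3 treats identifiability, Section 4 treats reconstruction, and Section 5 concludes.

### Notation

We write $\operatorname{col}$ for vertical concatenation and $e_k$ for a unit column vector. The row space of $M$ over a field $\mathbb F$ is $\operatorname{row}_{\mathbb F}M$, with no subscript if $\mathbb F=\mathbb R$. The degree of a rational function is that of its numerator minus that of its denominator, and $\deg 0=-\infty$. The degree of a vector is the largest degree of an entry. The polynomial part of $f$ is $[f]_+$.

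A property is *generic* if it holds outside a proper algebraic subset of the parameter space. We use two standard facts. A matrix that depends rationally on parameters attains its maximal rank generically. A property that holds on a dense semialgebraic set is generic.

## 2 Problem formulation

Consider $N\ge2$ node systems
$$x_i(t+1)=A_ix_i(t)+B_iv_i(t),\qquad w_i(t)=C_ix_i(t),\tag{1}$$
with $n_i$ states, $m_i\ge1$ inputs and $p_i$ outputs. Let $G_i(z)=C_i(zI-A_i)^{-1}B_i$, $n=\sum n_i$ and $p=\sum p_i$. The nodes are coupled by
$$v_i(t)=\sum_{j=1}^NQ_{ij}w_j(t)+R_iu(t),\tag{2}$$
where $u(t)\in\mathbb R^m$. We measure $u$ and all the $w_i$. With $G=\operatorname{diag}(G_1,\dots,G_N)$, the network transfer matrix is
$$H=(I-GQ)^{-1}GR.\tag{3}$$

A self-loop can be absorbed into its node by replacing $A_i$ with $A_i+B_iQ_{ii}C_i$. We therefore take $Q_{ii}=0$ in all networks. The couplings into node $i$ are collected in
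$$\Theta_i=\begin{pmatrix}Q_{i1}&\cdots&Q_{iN}&R_i\end{pmatrix},\qquad\Theta=\operatorname{col}(\Theta_1,\dots,\Theta_N).$$
The vertices of the *graph* are the nodes $\mathcal V=\{1,\dots,N\}$ and the $m$ inputs. There is an edge $j\to i$ if $Q_{ij}\ne0$, and an edge from input $k$ to $i$ if $R_ie_k\ne0$.

Throughout, the true network satisfies the following assumption.

**Assumption 1.** Each $G_i$ has full column rank, and each $\Theta_i$ has full row rank.

Thus the nodes are left invertible and have no redundant input channels. For SISO nodes this only says that $G_i\ne0$ and that every node has an incoming edge.

For invertible real $T_i$, replacing $(G_i,\Theta_i)$ by $(G_iT_i^{-1},T_i\Theta_i)$ changes neither $H$ nor the graph. The most we can recover is therefore $\operatorname{row}\Theta_i$.

**Definition 1.** The topology is *identifiable without node models*, or briefly *identifiable*, if every network $(\bar G,\bar\Theta)$ with the same $m_i$, $p_i$ and $H$ satisfies $\operatorname{row}\bar\Theta_i=\operatorname{row}\Theta_i$ for all $i$.

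The competing nodes $\bar G_i$ are arbitrary strictly proper rational matrices, of any order. The matrix $R$ is also treated as unknown.

**Problem 1.** Determine which couplings and node dynamics make the topology identifiable.

**Problem 2.** Compute the spaces $\operatorname{row}\Theta_i$ without estimating the node dynamics.

## 3 Conditions for topological identifiability

The table summarizes our answer to Problem 1. Here **N** stands for necessary and **S** for sufficient.

| Result | Content |
|---|---|
| Thm. 1 | **N**-**S** condition on the transfer matrix |
| Thm. 2 | Cut condition: **N**, and **S** for generic nodes with $n_i\ge m_i+p_i$ |
| Thm. 4 | **N**-**S** conditions for generic SISO nodes of any orders |
| Thm. 8 | **N**-**S** condition for given SISO nodes with distinct zeros and generic weights |
| Thm. 9 | **N**-**S** conditions for homogeneous SISO networks |

Let $W=\operatorname{col}(H,I_m)$, and let $E_i$ be the $i$-th block row of $E=\begin{pmatrix}I_p&0\end{pmatrix}$. The $i$-th block row of $H$ satisfies
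$$H_i=E_iW=G_i\Theta_iW,\tag{4}$$
and these equations determine $H$. We introduce the real vector spaces
$$\mathcal K_i=\{\theta\in\mathbb R^{1\times(p+m)}\mid\theta W\in\operatorname{row}_{\mathbb R(z)}H_i\},\qquad\mathcal T_i=\operatorname{row}E_i\oplus\operatorname{row}\Theta_i.$$
The space $\mathcal K_i$ depends only on $H$. By Assumption 1, $H_i$ and $\Theta_iW$ have the same row space, so $\mathcal T_i\subseteq\mathcal K_i$.

For a block diagonal matrix $X$ with $p_j\times m_j$ blocks $X_j$, put
$$P(X)=E-X\Theta,\qquad M_i(X)=\operatorname{col}(P(X),\Theta_i).$$
The columns of $W$ form a basis of $\ker P(G)$. Hence
$$\operatorname{rank}M_i(G)=p+\operatorname{rank}H_i,\qquad\mathcal K_i=\mathbb R^{1\times(p+m)}\cap\operatorname{row}_{\mathbb R(z)}M_i(G).\tag{5}$$

**Theorem 1.** *Under Assumption 1, the topology is identifiable if and only if, for every $i\in\mathcal V$,*
$$\operatorname{rank}H_i=m_i\quad\text{and}\quad\dim\mathcal K_i=p_i+m_i.\tag{6}$$

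**Proof.** The second equality says that $\mathcal K_i=\mathcal T_i$. Assume (6), and let $H_i=\bar G_i\bar\Theta_iW$. Since $\bar\Theta_iW$ has only $m_i$ rows, it has the same row space as $H_i$. So $\bar\Theta_i$ has rank $m_i$ and its rows lie in $\mathcal T_i$. Its $i$-th block is zero, and therefore $\operatorname{row}\bar\Theta_i=\operatorname{row}\Theta_i$.

For the converse, we change $\operatorname{row}\Theta_i$ while preserving (4). First let $\operatorname{rank}H_i<m_i$. Then $\lambda\Theta_iW=0$ for some rational row $\lambda\ne0$. After division by an entry of largest degree, $\lambda$ is proper and $\lambda_k=1$ for some $k$. The matrix $\bar G_i=G_i(I-e_k\lambda)$ is strictly proper, satisfies (4), and has a zero $k$-th column. We may thus replace row $k$ of $\Theta_i$ by zero.

Next let $\theta\in\mathcal K_i\setminus\mathcal T_i$. We may take its $i$-th block to be zero. Write $\theta W=\lambda\Theta_iW$, and choose a real column $t\ne0$ such that $\lambda/(1+\lambda t)$ is proper. If $\lambda$ is proper, any small $t$ works. Otherwise take $t=e_k$, where $\lambda_k$ has largest degree. Put
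$$\bar\Theta_i=\Theta_i+t\theta,\qquad\bar G_i=G_i(I+t\lambda)^{-1}=G_i\Big(I-\frac{t\lambda}{1+\lambda t}\Big).$$
Then $\bar G_i$ is strictly proper, (4) is preserved, and $\operatorname{row}\bar\Theta_i\ne\operatorname{row}\Theta_i$. $\square$

**Remark 1.** For SISO nodes, failure of (6) makes even the unweighted graph ambiguous. If $H_i=0$, the proof deletes all edges into $i$. Otherwise, each $\bar\theta$ in the plane spanned by $\Theta_i$ and $\theta$ satisfies $\bar\theta W=\mu H_i$ for a unique $\mu$. It is a valid coupling row, with node $1/\mu$, unless $\mu$ is proper. This excludes at most one line of the plane, while at least two lines have smaller support than a generic one.

We now look for conditions on the couplings alone. For $J\subseteq\mathcal V$ with complement $J^c$, define the *cut matrix*
$$\Gamma_J=\begin{pmatrix}Q_{J,J^c}&R_J\end{pmatrix}.$$
It contains the weights of the edges entering $J$. Note that
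$$\dim\sum_{j\in J}\mathcal T_j=\sum_{j\in J}p_j+\operatorname{rank}\Gamma_J.\tag{7}$$
We say that the *cut condition* holds if
$$\operatorname{rank}\Gamma_J>\max_{i\in J}m_i\quad\text{for all }J\subseteq\mathcal V\text{ with }|J|\ge2.\tag{8}$$

**Theorem 2.** *Under Assumption 1, identifiability implies the cut condition. Conversely, fix any $\Theta$ that satisfies the cut condition and whose blocks $\Theta_j$ have full row rank. If $m_j\le p_j$ and $n_j\ge m_j+p_j$ for all $j$, then the topology is identifiable for generic $(A_j,B_j,C_j)_{j\in\mathcal V}$.*

Taking $J=\mathcal V$ shows that at least $1+\max m_i$ inputs are needed. With that many inputs a generic $\Theta$ satisfies (8), however large the network is. The proof uses the following lemma.

**Lemma 3.** *Assume (8), and let the entries of $X_1,\dots,X_N$ be independent indeterminates. Then, over the field $\mathbb R(X)$, the matrix $M_i(X)$ has full row rank, and $\Theta_j\ker M_i(X)\ne\{0\}$ for all $j\ne i$.*

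**Proof.** The matrix $P=P(X)$ has rank $p$. Choose a submatrix $\Theta'$ of $r\le m_i$ rows of $\Theta_i$ that completes the rows of $P$ to a basis of the row space of $M_i(X)$. Let $\Omega=\ker M_i(X)$ and $J=\{j\mid\Theta_j\Omega=\{0\}\}$, so that $i\in J$.

On $\Omega$ we have $E_jw=X_j\Theta_jw$. Hence every $\theta\in\sum_{j\in J}\mathcal T_j$ annihilates $\Omega$, and
$$\theta=\eta P+\lambda\Theta'$$
for some rows $\eta=(\eta_1,\dots,\eta_N)$ and $\lambda$ over $\mathbb R(X)$. Differentiate with respect to entry $(k,l)$ of $X_j$, and multiply by $w\in\Omega$. As $\theta$ is constant, this gives
$$(\eta_j)_k(\Theta_jw)_l=0.$$
Thus $\eta_j=0$ for $j\notin J$. All such $\theta$ therefore lie in the span of the same $\sum_{j\in J}p_j+r$ rows, and (7) gives $\operatorname{rank}\Gamma_J\le r\le m_i$. By (8), $J=\{i\}$. Finally, $\operatorname{rank}\Gamma_{\{i\}}=m_i$, so $r=m_i$. $\square$

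**Proof of Theorem 2.** Suppose that the topology is identifiable and $\operatorname{rank}\Gamma_J\le m_i$, where $i\in J$ and $|J|\ge2$. From (4),
$$H_J=(I-G_JQ_{J,J})^{-1}G_J\Gamma_J\operatorname{col}(H_{J^c},I).$$
Hence $m_i=\operatorname{rank}H_i\le\operatorname{rank}H_J\le\operatorname{rank}\Gamma_J\le m_i$. So $H_i$ and $H_J$ have the same row space, and $\mathcal T_j\subseteq\mathcal K_j\subseteq\mathcal K_i$ for all $j\in J$. By (7), $\dim\mathcal K_i>p_i+m_i$, contrary to Theorem 1.

For the converse, note that generic $G_j$ have full column rank. It suffices to prove (6) generically for a fixed $i$. We first find constant matrices $X$ for which the kernels of $M_i(X)$ span a large space, and then approximate them by values of $G$.

By Lemma 3 there are a real $X^0$ and a real $w^0\in\ker M_i(X^0)$ such that $M_i(X^0)$ has full row rank and $v_j^0:=\Theta_jw^0\ne0$ for all $j\ne i$. For $j\ne i$ and $1\le k\le p_j$, let $Y_{jk}$ be block diagonal, with $j$-th block $t\,e_k(v_j^0)^\top$ and all other blocks zero. Fix a small $t\ne0$. Then $M_i(X^0+Y_{jk})$ has full row rank, and its kernel contains a vector $w^{jk}$ close to $w^0$. The vector
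$$P(X^0)w^{jk}=Y_{jk}\Theta w^{jk}$$
is a nonzero multiple of the unit vector with index $(j,k)$. So the $p-p_i$ vectors $w^{jk}$ are independent modulo $\ker M_i(X^0)$, which has dimension $m-m_i$. The kernels of $M_i(X^0)$ and of the $M_i(X^0+Y_{jk})$ thus span a space of dimension at least $p+m-p_i-m_i$.

Choose distinct nonzero real numbers $c_{jk}$ and set
$$G^\varepsilon(z)=\frac{X^0}{1+\varepsilon z}+\sum_{j\ne i}\sum_{k=1}^{p_j}\frac{\varepsilon}{z-c_{jk}+\varepsilon}\,Y_{jk}.$$
Block $j$ has a realization with at most $m_j+p_j$ states. We pad it to order $n_j$ with decoupled states having eigenvalue $-1/\varepsilon$. As $\varepsilon\to0$,
$$G^\varepsilon(0)\to X^0,\qquad G^\varepsilon(c_{jk})\to X^0+Y_{jk}.$$
For small $\varepsilon>0$, the choice $G=G^\varepsilon$ therefore has two properties. The matrices $M_i(G(c))$, $c\in\{0\}\cup\{c_{jk}\}$, have full row rank, and their kernels span a space of dimension at least $p+m-p_i-m_i$.

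Where the first property holds, the orthogonal projectors onto the kernels are rational in $(A_j,B_j,C_j)$. So both properties are generic. By (5), the first gives $\operatorname{rank}H_i=m_i$ and implies that every $\theta\in\mathcal K_i$ annihilates these kernels. The second then gives $\dim\mathcal K_i\le p_i+m_i$. This proves (6). $\square$

In the rest of this section the nodes are SISO. We write $G_j=g_j=b_j/a_j$, where $a_j$ is monic of degree $n_j$ and $\deg b_j=n_j-\rho_j$. Thus $\rho_j$ is the relative degree. Theorem 2 gives no sufficient condition for first-order nodes. Nor does it cover nodes with $\rho_j>1$, which are not generic as state-space systems. We now settle all these cases.

Define the *length* of a walk as the sum of $\rho_l$ over its interior vertices. For a node $j\ne i$, let $\tau_{ij}$ be the least length of a path from $j$ to $i$. Let $\tau_{i0}$ be the least length of a path from an input to $i$. These numbers are infinite if there is no such path. The *order condition* is
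$$\sum_{j\in\mathcal V\setminus\{i\}:\ \tau_{ij}<d}(n_j-1)\ \ge\ d\qquad\text{for all }i\in\mathcal V\text{ and all integers }1\le d\le\tau_{i0}.\tag{9}$$
Since $n_j-1$ counts the unmeasured states of node $j$, it asks for enough *unmeasured* states near each unexcited node.

**Theorem 4.** *Consider a SISO network. Fix any $\Theta$ with nonzero rows, and integers $n_j\ge\rho_j\ge1$. The following are equivalent.*

1. *The topology is identifiable for some $a_j,b_j$ of the prescribed degrees.*
2. *The topology is identifiable for generic $a_j,b_j$ of the prescribed degrees.*
3. *The cut condition (8) and the order condition (9) hold.*

**Corollary 5.** *In Theorem 4, if $n_j\ge2$ for all $j$, then the three statements are equivalent to the cut condition alone.*

**Example 1.** Let $v_1=u_1$, $v_2=u_2$ and $v_3=w_1+w_2$. The cut condition holds, and
$$\theta W=\begin{pmatrix}\theta_1g_1+\theta_3g_3g_1+\theta_4&\ \ \theta_2g_2+\theta_3g_3g_2+\theta_5\end{pmatrix}.$$
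Comparing degrees shows that (6) holds at nodes 1 and 2. Moreover, $\theta\in\mathcal K_3$ if and only if $\theta_1+\theta_4/g_1=\theta_2+\theta_5/g_2$. The topology is thus identifiable exactly when $1$, $1/g_1$ and $1/g_2$ are linearly independent. This is generic unless $n_1=n_2=1$, in agreement with (9).

The proof of Theorem 4 needs some preparation. Fix $i$. Form the matrix with rows $a_jE_j-b_j\Theta_j$ for $j\ne i$ and with $i$-th row $-\Theta_i$. Delete its $i$-th column and call the result $\Pi_i(z)$. Let
$$\mathcal Z_i=\{\zeta\in\mathbb R(z)^{1\times N}\mid\zeta\Pi_i\text{ is constant}\}.$$
By (5), condition (6) holds at $i$ if and only if $\Pi_i$ has rank $N$ and $\mathcal Z_i=\mathbb Re_i^\top$.

We describe the polynomial elements of $\mathcal Z_i$ by long division. Let $\operatorname{quo}_l$ and $\operatorname{rem}_l$ denote quotient and remainder on division by $a_l$, and put $Q_{l0}=R_l$. For a polynomial $\phi$, consider the equations
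$$\xi_j=Q_{ij}\phi+\sum_{l\in\mathcal V\setminus\{i\}}Q_{lj}\,b_l\operatorname{quo}_l(\xi_l),\qquad j\in\{0\}\cup\mathcal V\setminus\{i\}.\tag{10}$$
The operator $b_l\operatorname{quo}_l$ lowers degrees by at least $\rho_l$. So (10) has a unique polynomial solution, reached by finitely many substitutions.

For $\phi\in z\mathbb R[z]$, let $\Lambda_i\phi$ be the list of coefficients of positive powers of $z$ in $\xi_0$ and in the remainders $\operatorname{rem}_j(\xi_j)$, $j\in\mathcal V\setminus\{i\}$. On each space $\mathcal P_d=\operatorname{span}\{z,\dots,z^d\}$, the linear map $\Lambda_i$ depends polynomially on the weights and node coefficients.

Finally, let the proper rational functions $\chi_j$ be the unique solution of
$$\chi_j=Q_{ij}+\sum_{l\in\mathcal V\setminus\{i\}}Q_{lj}\,g_l\chi_l,\qquad j\in\{0\}\cup\mathcal V\setminus\{i\}.\tag{11}$$
Both $\xi_0$ and $\chi_0$ are rows with $m$ entries.

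**Lemma 6.** *The following statements hold.*

*(a) $\deg\xi_j\le\deg\phi-\tau_{ij}$ for all $j$.*

*(b) If $\Lambda_i\phi=0$, then $\xi_j=[\phi\chi_j]_+$ for all $j$, and $\deg\phi+\deg\chi_0\le0$.*

*(c) If (6) holds at $i$, then $\Lambda_i$ is injective. Conversely, (6) holds at $i$ if $\Lambda_i$ is injective on $\mathcal P_n$ and $\Pi_i(z)$ has rank $N$ for every $z\in\mathbb C$.*

**Proof.** Repeated substitution writes $\xi_j$ as a sum over walks from $j$ to $i$, or from an input to $i$ if $j=0$. Each walk lowers the degree by at least its length. This proves (a).

If $\Lambda_i\phi=0$, then $b_l\operatorname{quo}_l(\xi_l)$ differs from $g_l\xi_l$ by a constant multiple of $g_l$. Subtracting $\phi$ times (11) from (10) then shows that $\xi_j-\phi\chi_j$ is strictly proper. Since $\xi_0$ is constant, (b) follows.

For (c), take a polynomial row $\zeta$ with $\zeta_i=\phi$, and put $\xi_j=Q_{ij}\phi+\sum_{l\ne i}Q_{lj}b_l\zeta_l$. The entries of $\zeta\Pi_i$ are $a_j\zeta_j-\xi_j$ and $-\xi_0$. They are constant exactly when $\zeta_j=\operatorname{quo}_j(\xi_j)$ and the remainders and $\xi_0$ are constant. So $\zeta\mapsto\zeta_i$ maps the polynomial elements of $\mathcal Z_i$ with $\zeta_i(0)=0$ bijectively onto $\ker\Lambda_i$. This gives the first claim.

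Now let $\Pi_i(z)$ have rank $N$ everywhere. Then it has a polynomial right inverse, so all elements of $\mathcal Z_i$ are polynomial. Also $\chi_0\ne0$, since otherwise the row with $\zeta_i=1$ and $\zeta_j=\chi_j/a_j$ would annihilate $\Pi_i$. The row $\chi_0$ is the transfer matrix from $u$ to $v_i$ when $w_i$ is disconnected. It has order at most $n$, so $\deg\chi_0\ge-n$. By (b), $\ker\Lambda_i\subseteq\mathcal P_n$. Injectivity on $\mathcal P_n$ therefore gives $\mathcal Z_i=\mathbb Re_i^\top$. $\square$

The next lemma supplies the rank hypothesis. Absorbing a self-loop of weight $\delta_j$ replaces $a_j$ by $a_j-\delta_jb_j$.

**Lemma 7.** *Assume (8). Let the $b_j$ be pairwise coprime, and let $a_j$ and $b_j$ be coprime for each $j$. After absorbing generic self-loops $\delta_j$, the matrix $\Pi_i(z)$ has rank $N$ for every $z\in\mathbb C$.*

**Proof.** In $\Pi_i$, replace each pair $(a_j,b_j)$, $j\ne i$, by indeterminates $(\alpha_j,\beta_j)$. The maximal minors are homogeneous of degree one in each pair. By Lemma 3, with $X_j=\beta_j/\alpha_j$, they are not all zero.

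Suppose they have a common factor that involves $(\alpha_j,\beta_j)$. Then their ratios do not involve this pair. By Cramer's rule, the kernel has a basis that does not involve it either. Extend each basis vector $w$ by $w_i=0$. The equation $\alpha_jw_j=\beta_j\Theta_jw$ then forces $\Theta_jw=0$, contrary to Lemma 3. Hence the common zero set $\mathcal Y\subseteq(\mathbb{CP}^1)^{N-1}$ of the minors is empty or has codimension at least two.

If $z$ is not a root of any $b_j$, $j\ne i$, then the rank drops only if $(1/g_j(z)-\delta_j)_{j\ne i}\in\mathcal Y$, in the coordinates $\alpha_j/\beta_j$. As $z$ varies, the offending vectors $(\delta_j)_{j\ne i}$ form a constructible subset of $\mathbb C^{N-1}$ of dimension at most $N-2$.

Each of the finitely many remaining $z$ is a root of exactly one such $b_j$. The corresponding point lies on the hypersurface $\beta_j=0$, and the $\delta_l$ make its other coordinates generic. Since $\mathcal Y$ does not contain this hypersurface, the point generically avoids $\mathcal Y$. $\square$

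**Proof of Theorem 4.** Clearly statement 2 implies statement 1. Assume statement 1. Theorem 2 gives (8). Let $d\le\tau_{i0}$ and $\phi\in\mathcal P_d$. By Lemma 6(a), $\xi_0$ is constant, and so is every $\xi_j$ with $\tau_{ij}\ge d$. Each other node contributes $n_j-1$ coefficients to $\Lambda_i\phi$. Since $\Lambda_i$ is injective and $\dim\mathcal P_d=d$, we obtain (9).

Now assume statement 3, and fix $i$. The coefficient vectors for which $\Pi_i(z)$ has rank $N$ everywhere form a semialgebraic set. It is dense by Lemma 7, so this property is generic. By Lemma 6(c), it remains to find one choice of coefficients for which $\Lambda_i$ is injective. Put $\tau=\tau_{i0}$, which is finite by (9).

*Choice of numerators.* By (11), $\chi_j$ is a sum over the walks from $j$ to $i$ whose interior avoids $i$. Each walk contributes the product of its weights and its interior transfer functions. For $\tau_{ij}<\infty$, let $\chi_j^*$ be the contribution of the shortest walks. These are paths along which $\tau_{il}$ strictly decreases. So $\chi_j^*$ involves only nodes $l$ with $\tau_{il}<\tau_{ij}$.

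Moreover, a shortest path from a given vertex is determined by its set of interior nodes. The coefficient of $z^{-\tau_{ij}}$, which is the same in $\chi_j$ and $\chi_j^*$, is therefore a nonzero polynomial in the leading coefficients of the $b_l$. Fix the $b_l$ so that none of these polynomials vanishes. Then, for all monic denominators,
$$\deg\chi_j=\deg\chi_j^*=-\tau_{ij}.$$

*Choice of denominators.* Give every $a_j$ the root $0$. List the nodes $j\ne i$ in order of nondecreasing $\tau_{ij}$, with $j$ appearing $n_j-1$ times. By (9), the $d$-th entry $j_d$ exists and satisfies $\tau_{ij_d}<d$ for $d\le\tau$.

At step $d=1,\dots,\tau$ we choose a further real root $r_d$ of $a_j$, where $j=j_d$, and define
$$\ell_d(\phi)=[\phi\chi_j^*]_+(r_d)-[\phi\chi_j^*]_+(0).$$
All denominators that enter $\chi_j^*$ have been completed before this step.

We claim that $\ell_1,\dots,\ell_d$ can be made independent on $\mathcal P_d$. If this holds for $d-1$, the common kernel of $\ell_1,\dots,\ell_{d-1}$ in $\mathcal P_d$ is spanned by one polynomial $\phi$ of degree exactly $d$. Then $[\phi\chi_j^*]_+$ has degree $d-\tau_{ij}>0$, so some $r_d$ gives $\ell_d(\phi)\ne0$. This proves the claim. Choose any remaining roots to be arbitrary real numbers.

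*Suppression of longer walks.* Replace every $b_l$ by $\varepsilon^{\rho_l}b_l$. As $\varepsilon\to0$, the series $\varepsilon^{-\tau_{ij}}\chi_j$ in $1/z$ tends coefficientwise to $\chi_j^*$. For small $\varepsilon>0$, the functionals $\ell_1,\dots,\ell_\tau$ thus stay independent on $\mathcal P_\tau$ when $\chi_j^*$ is replaced by $\varepsilon^{-\tau_{ij}}\chi_j$.

Suppose $\Lambda_i\phi=0$ for this network. By Lemma 6(b), $\phi\in\mathcal P_\tau$ and $[\phi\chi_j]_+=\xi_j$. As $\operatorname{rem}_j(\xi_j)$ is constant, $\xi_j$ takes the same value at all roots of $a_j$. So all $\tau$ functionals vanish at $\phi$, and $\phi=0$. $\square$

**Proof of Corollary 5.** We show that (8) implies (9). For an integer $0\le s<\tau_{i0}$, let
$$J=\{i\}\cup\{j\in\mathcal V\setminus\{i\}\mid\tau_{ij}+\rho_j\le s\}.$$
Then $R_J=0$. Let $L$ be the set of nodes outside $J$ with an edge into $J$. Every $j\in L$ satisfies $\tau_{ij}\le s<\tau_{ij}+\rho_j$.

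Node $i$ has an incoming edge, so $|J\cup L|\ge2$. Only the rows of $\Gamma_{J\cup L}$ indexed by $L$ can be nonzero, so (8) gives $|L|\ge2$. Summing over $s=0,\dots,d-1$ yields $\sum_{\tau_{ij}<d}\rho_j\ge2d$. Since $n_j-1\ge n_j/2\ge\rho_j/2$, condition (9) follows. $\square$

So far the weights were arbitrary and the nodes generic. These roles can be exchanged if the nodes are heterogeneous in an explicit sense.

**Theorem 8.** *Fix nonzero SISO nodes such that each has a finite zero and no two have a common finite zero. Fix a graph in which every node has an incoming edge. The topology is identifiable for generic edge weights and generic absorbed self-loops if and only if any two distinct nodes can be reached from the inputs by two vertex-disjoint paths.*

**Proof.** We first show that the path condition is equivalent to (8) for generic weights. Two disjoint paths to nodes of $J$ enter $J$ along edges with distinct heads and distinct tails. Hence $\operatorname{rank}\Gamma_J\ge2$ generically.

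If the path condition fails, Menger's theorem gives a vertex $c$ that meets all paths from the inputs to some two nodes. Let $J$ consist of all nodes that cannot be reached from the inputs without meeting $c$. If $c$ is a node, every edge entering $J$ ends at $c$. If $c$ is an input, every such edge starts at $c$. So $\operatorname{rank}\Gamma_J\le1$ for all weights, and Theorem 2 proves necessity.

For sufficiency, write the $g_j$ in lowest terms and fix $i$. By Lemma 7, $\Pi_i(z)$ has rank $N$ everywhere for a dense semialgebraic set of parameters. By Lemma 6(c), it remains to find one parameter value at which $\Lambda_i$ is injective.

Give weight one to the edges of a path from an input through $l_1,\dots,l_k$ to $i$. Set all other weights and all self-loops to zero, and let $\Lambda_i\phi=0$. If $k=0$, then $\phi$ is an entry of $\xi_0$ and hence constant. Otherwise $b_{l_1}\operatorname{quo}_{l_1}(\xi_{l_1})$ is an entry of $\xi_0$ and hence constant. As $b_{l_1}$ is nonconstant, the quotient is zero, so $\xi_{l_1}$ equals its constant remainder. Repeating this along the path shows that $\xi_{l_k}=\phi$ is constant. In both cases $\phi=0$. $\square$

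By the first part of this proof, (8) holds for generic weights on any 2-connected undirected graph with separate inputs at two nodes. Here the two directions of an edge are weighted independently. With Corollary 5, this gives the two-input statement of the abstract.

Homogeneous networks behave very differently.

**Theorem 9.** *Let all nodes have the same SISO transfer function $g\ne0$, with absorbed self-loops $D=\operatorname{diag}(\delta_1,\dots,\delta_N)$, and let Assumption 1 hold. The topology is identifiable if and only if, for every $i$, we have $R_i\ne0$ and*
$$\operatorname{rank}\begin{pmatrix}zI-D-Q&-R\\e_i^\top&0\end{pmatrix}=N+1\quad\text{for all }z\in\mathbb C.$$

**Proof.** We have $H=(g^{-1}I-D-Q)^{-1}R$. Substituting the nonconstant function $1/g$ for $z$ preserves ranks of rational matrices. So (6) does not depend on $g$, and we may take $g=1/z$. Then $n_j=1$, and the displayed condition says that $\Pi_i(z)$ has rank $N$ everywhere.

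If the topology is identifiable, (9) forces $\tau_{i0}=0$, that is, $R_i\ne0$. Suppose that $\nu\Pi_i(z_0)=0$ for a complex row $\nu\ne0$. Since $\Pi_i$ is affine in $z$, the row $\zeta=\nu/(z-z_0)$ makes $\zeta\Pi_i$ constant. Its real or imaginary part, taken over $\mathbb R(z)$, is a nonzero strictly proper element of $\mathcal Z_i$. This contradicts (6).

Conversely, $R_i\ne0$ gives $\deg\chi_0=0$. So $\Lambda_i$ is injective by Lemma 6(b), and Lemma 6(c) applies. $\square$

**Example 2.** Van Waarde et al. (2021, Example 1) study a ring of ten oscillators
$$g_j(z)=\frac{z-\cos\omega_j}{z^2-2z\cos\omega_j+1},\qquad\omega_j=(0.2+0.01j)\pi.$$
With known node models, they identify the ring from one input. Without node models, one input is insufficient by Theorem 2. The zeros $\cos\omega_j$ are distinct, so by Theorem 8 separate inputs at any two nodes suffice, for generic weights and self-loops. If the oscillators were identical, all ten would have to be excited, by Theorem 9.

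## 4 Topology identification approach

We turn to Problem 2. The idea is to choose the external inputs at one frequency so that the output of node $i$ vanishes. The input of node $i$ must then vanish too. This gives a linear equation for $\Theta_i$ in which no node model appears.

### 4.1 Reconstruction from frequency response samples

The data are values $H(z_1),\dots,H(z_r)$ on the unit circle. For a stable network these are steady-state responses to sinusoids. Call $z$ *regular* if it is not a pole of $H$ and $\operatorname{rank}H_i(z)=m_i$. Under (6), all but finitely many points are regular.

Let the columns of $U_i(z)$ form a basis of $\ker H_i(z)$, and define
$$\Phi_i=\begin{pmatrix}W(z_1)U_i(z_1)&\cdots&W(z_r)U_i(z_r)\end{pmatrix}.$$

**Theorem 10.** *Let Assumption 1 hold, let the topology be identifiable, and let $r\ge p-p_i+1$. For almost all $z_1,\dots,z_r$ on the unit circle, $\operatorname{row}\Theta_i$ is the set of real solutions of*
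$$\theta\Phi_i=0,\qquad\theta E_i^\top=0.\tag{12}$$

**Proof.** Let $\mathcal T_i^{\mathbb C}$ be the complex span of $\mathcal T_i=\mathcal K_i$. At a regular point, $\theta W(z)U_i(z)=0$ holds exactly when all minors of order $m_i+1$ of $\operatorname{col}(H_i(z),\theta W(z))$ vanish. These minors are linear in $\theta$, with coefficients in $\mathbb R(z)$. They vanish identically if and only if $\theta\in\mathcal T_i^{\mathbb C}$.

So for regular points the complex left kernel of $\Phi_i$ contains $\mathcal T_i^{\mathbb C}$. After one point it has dimension $p+m_i$. As long as it contains some $\theta\notin\mathcal T_i^{\mathbb C}$, all but finitely many choices of the next point remove $\theta$ and lower the dimension. After at most $p-p_i$ further points it equals $\mathcal T_i^{\mathbb C}$. The second equation in (12) then selects $\operatorname{row}\Theta_i$. $\square$

The same samples serve all nodes, and each node is treated separately. For SISO networks $r=N$ suffices, whatever the orders. The samples do not determine the nodes: at generic sample points, adding to $G_j$ any strictly proper matrix that vanishes at $z_1,\dots,z_r$ leaves the data unchanged.

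### 4.2 Unmeasured nodes

The method can also test whether all relevant outputs have been measured.

**Corollary 11.** *In the setting of Theorem 10, suppose that only some nodes, including $i$, are actually measured. Delete the rows of $\Phi_i$ that belong to the other nodes, and the matching entries of $\theta$. The real solution space of the reduced system (12) has dimension $m_i$ if and only if all in-neighbors of $i$ are measured. In that case it yields $\operatorname{row}\Theta_i$.*

**Proof.** The matrix $U_i$ depends only on $H_i$, so the remaining rows are available. The solutions are the elements of $\operatorname{row}\Theta_i$ that vanish on the unmeasured nodes. $\square$

For such networks, an unmeasured in-neighbor is thus detected and creates no spurious edge.

### 4.3 Robustness analysis

Let $F$ be the real matrix $\begin{pmatrix}\operatorname{Re}\Phi_i&\operatorname{Im}\Phi_i\end{pmatrix}$ without the rows of node $i$, and let $\sigma$ be its smallest nonzero singular value. Suppose that we only know $\hat F=F+\Delta$. Let $\hat\Theta_i$ minimize the spectral norm $\|\hat\Theta_i\hat F\|$ over the real matrices with $m_i$ orthonormal rows. The following is a standard singular subspace bound (cf. Wedin, 1972).

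**Lemma 12.** *In the setting of Theorem 10, every unit vector in $\operatorname{row}\hat\Theta_i$ lies within distance $2\|\Delta\|/\sigma$ of $\operatorname{row}\Theta_i$, where the zero block $Q_{ii}$ is omitted.*

**Proof.** Comparison with an orthonormal basis of $\operatorname{row}\Theta_i$ gives $\|\hat\Theta_i\hat F\|\le\|\Delta\|$. Hence $\|\hat\Theta_iF\|\le2\|\Delta\|$. For any row $\theta$, the norm $\|\theta F\|$ is at least $\sigma$ times the distance from $\theta$ to the left kernel of $F$, which is $\operatorname{row}\Theta_i$. $\square$

## 5 Conclusions

For fully measured, statically coupled networks of left invertible nodes, heterogeneity can replace knowledge of the node dynamics. The cut condition is necessary, and it is sufficient for generic nodes with $n_i\ge m_i+p_i$. For generic SISO nodes, the cut and order conditions settle identifiability for all weights, orders and relative degrees. An identifiable topology follows from linear equations in finitely many frequency response samples.

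Several questions remain. We do not claim that the bound $n_i\ge m_i+p_i$ is sharp for multivariable nodes. Nodes with more inputs than outputs need another method, because a zero output no longer implies a zero input. Finally, we have no lower bound on $\sigma$, which may be small in large or nearly homogeneous networks.
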